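# Regression on the externality in a mean-field growth model: fixed points and their gap to Nash equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean-field growth model of Lavigne, Petit and Warin, countries interact through a pollution process driven by their aggregate emissions. The numerical scheme proposed for this model replaces emissions by their regression on the current pollution level. We study the exact, continuous-time fixed points of this scheme, which we call regression equilibria. We assume concave and regular data, a non-degenerate common noise and a deterministic initial pollution. Regression equilibria then exist for every horizon. When the pollution drift is injective in emissions, they are Nash equilibria if and only if emissions are deterministic. When the drift is affine, the computed pollution is dominated in convex order by the pollution that the computed capital would really generate. In a class of brown/green economies, we obtain the exact short-horizon variance deficit relative to the Nash equilibrium. Finally, we construct strongly discounted economies with a unique strong Nash equilibrium in which every regression equilibrium fails badly. In one family, it understates the spread of pollution by an arbitrary factor. In another, it misses a tipping event of probability close to one.

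## 1 Introduction

Mean-field games [10, 13] describe equilibria among many small agents. With a common noise, the distribution of the agents is random, and an equilibrium generally depends on the whole history of that noise [3]. One tractable way to model common shocks is to let them act on an external variable whose drift depends on the population [1].

Lavigne, Petit and Warin [14] use this structure in a multi-sector growth model. The external variable $p$ is a pollution level, driven by the aggregate emissions $e_t=\mathbb E[\phi(k_t)\mid\mathcal F^0_t]$. They establish well-posedness under a contraction condition or a monotonicity condition. Their algorithm [14, Section 5.1] alternates between optimising an investment policy and estimating $e_t$ by least squares among functions of $(t,p_t)$. The second step therefore targets $\mathbb E[\phi(k_t)\mid p_t]$. We ask which problem is solved after this replacement, and how its solutions compare with Nash equilibria.

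Gyöngy's theorem [9] suggests that little is lost, because projecting a drift on the current state preserves one-time marginals. Here, however, countries respond to the projected process, which changes the emissions being projected. The result is a conditional McKean–Vlasov equation coupled with a control problem.

Forward equations of this type arise in pressureless gases [8], Lagrangian fluid models [2] and volatility calibration [12]. In economics, regression on a few current variables goes back to Krusell and Smith [11]. Moll and Ryzhik [15] formulate mean-field games with low-dimensional Markov beliefs. Zhang, Zhang and Yao [17] construct equilibria in which controls use only a current observation. These last three works restrict beliefs or controls, while the economy follows its actual dynamics. In the present problem, the regression enters the dynamics of pollution itself. To our knowledge, this equilibrium problem has not been analysed before.

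**Contributions.** Under the assumptions of Section 4.1, we prove the following.

1. A regression equilibrium adapted to the given noises exists for every horizon, with no smallness or monotonicity condition (Theorem 4.1).
2. If the pollution drift is injective in emissions, a regression equilibrium is a Nash equilibrium exactly when emissions are deterministic. This never happens in the brown/green economies of Definition 4.1 (Theorem 4.2).
3. For an affine drift, the computed pollution is a conditional expectation of the pollution generated by the computed capital (Theorem 4.3).
4. In the economies of Definition 4.1, the terminal Nash variance exceeds the computed variance by $cT^5+o(T^5)$ as $T\to0$, with an explicit $c>0$ (Theorem 4.4).
5. There are economies with a unique strong Nash equilibrium in which the error is arbitrarily large for every regression equilibrium (Theorems 5.1 and 5.2). They have a large discount rate and lie in the monotone regime of [14].

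Several ideas come from earlier work. Girsanov's theorem is used to decouple a common state from the population in [5]. The comparison in item 3 is in the spirit of den Haan's accuracy test [6], and its identity has a noise-free ancestor in Dermoune's representation of sticky particles [7]. Entropy estimates for drifts containing conditional expectations appear in [4].

We do not prove uniqueness of regression equilibria or convergence of the iterations. Nor do we quantify the error in the particular experiment of [14].

**Policy implication.** Pollution quantiles and tipping probabilities are natural outputs of an integrated assessment model. Regression on current pollution can understate both upper quantiles and tipping probabilities. The error is present with exact optimisation and in continuous time, so stability with respect to network size or time step does not rule it out.

**Structure of the paper.** Section 2 fixes notations and Section 3 defines the two notions of equilibrium. Section 4 contains the general results. Section 5 constructs the two families of examples.

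## 2 Notations

We write $\mathbf 1=(1,\dots,1)$, and inequalities between vectors are componentwise. The exponential is written $\mathrm e^x$, while $e$ denotes emissions. For a process $X$, we set
$$\|X\|_q=\sup_{t\le T}\mathbb E[|X_t|^q]^{1/q}.$$
Relative entropy is denoted by $H(Q\mid P)$, and $\Delta$ denotes the difference between two solutions. The constant $C$ may change from line to line.

## 3 Investment model and regression equilibria

**Stochastic context.** We work on a product space $\Omega^0\times\Omega^1$. The first factor carries a $d$-dimensional Brownian motion $W^0$, with augmented filtration $\mathbb F^0$. The second carries an $n$-dimensional Brownian motion $W$ and an independent initial capital $\kappa$. The augmented filtration of $(\kappa,W,W^0)$ is $\mathbb F$. Integration over $\Omega^1$ is denoted by $\mathbb E^1$.

### 3.1 Representative country

An *environment* is a continuous, $\mathbb F^0$-adapted, $\mathbb R^d_+$-valued process $p$ with $\mathbb E\sup_t|p_t|^2<\infty$. Given an investment $a$, capital follows
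$$dk^i_t=(a^i_t-\delta_ik^i_t)\,dt+\sigma_ik^i_t\,dW^i_t,\qquad k_0=\kappa.$$
Equivalently,
$$k^i_t=\mathcal E^i_{0,t}\kappa^i+\int_0^t\mathcal E^i_{s,t}a^i_s\,ds,\qquad \mathcal E^i_{s,t}=\mathrm e^{-(\delta_i+\sigma_i^2/2)(t-s)+\sigma_i(W^i_t-W^i_s)}.\tag{1}$$
A control is admissible if it is progressive, square integrable and non-negative, and if consumption $c_t=F(k_t,p_t)-\mathbf 1\cdot a_t$ is non-negative. The country maximises
$$J[p](a)=\mathbb E\Big[\int_0^T\mathrm e^{-\rho t}\Big(u(c_t)-\theta\sum_ia^i_t\ln a^i_t\Big)dt+\mathrm e^{-\rho T}g(k_T,p_T)\Big].$$
Lemma 4.1 provides a unique best response. Its *emissions* are $e_t=\mathbb E^1\phi(k_t)$.

### 3.2 Externality and equilibria

Given an environment $p$ and the emissions $e$ of its best response, let $\Psi(p)$ be the solution $\tilde p$ of
$$d\tilde p_t=\Phi(e_t,\tilde p_t)\,dt+\gamma(\tilde p_t)\,dW^0_t,\qquad\tilde p_0=\eta,\qquad\gamma(p)=\operatorname{diag}(\gamma_ip^i).$$
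A *strong Nash equilibrium* is an environment $p^*$ with $\Psi(p^*)=p^*$, together with its best response. All Nash equilibria below are strong.

**Definition 3.1.** A *regression equilibrium* is an environment $\hat p$, together with its best response, such that
$$d\hat p_t=\Phi(b(t,\hat p_t),\hat p_t)\,dt+\gamma(\hat p_t)\,dW^0_t,\qquad\hat p_0=\eta,\tag{2}$$
for a Borel function $b$ satisfying $b(t,\hat p_t)=\mathbb E[e_t\mid\hat p_t]$. We call $r_t=e_t-b(t,\hat p_t)$ the *residual* and $\tilde p=\Psi(\hat p)$ the *realised pollution*.

This is the fixed-point condition of [14, Section 5.1] in continuous time, with exact optimisation and exact least squares. The restriction to feedback controls made there is harmless, by Remark 4.1.

## 4 Mathematical analysis

### 4.1 Assumptions

The following assumptions hold throughout.

**Utility.** The function $u$ is $C^2$, increasing and strictly concave on $(0,\infty)$. Moreover $u'(0+)=\infty$, and $u''$ is bounded on $[\varepsilon,\infty)$ for each $\varepsilon>0$.

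**Production and terminal reward.** The functions $F$ and $g$ have Lipschitz gradients, and are non-decreasing and concave in $k$. Moreover $F\ge\underline F>0$ and $g\ge0$, and $\nabla F$ and $\nabla_kg$ are bounded.

**Externality.** The maps $\phi:\mathbb R^n_+\to\mathbb R^d_+$ and $\Phi:\mathbb R^d_+\times\mathbb R^d_+\to\mathbb R^d$ are Lipschitz, and $\Phi^i(e,p)\ge0$ when $p^i=0$.

**Parameters.** We have $\theta,\delta_i,\gamma_i>0$ and $\rho,\sigma_i\ge0$. The vector $\kappa$ is positive and square integrable, and $\eta\in(0,\infty)^d$ is deterministic.

Compared with [14, Section 4.1], we require explicitly that $\nabla_kg$ be bounded, that $\gamma_i>0$ and that $\eta$ be deterministic. We impose a sign on $\Phi$ only at the boundary.

**Definition 4.1.** A *damage economy* has $d=1$, $\phi(k)=\Gamma k^1$ and $\Phi(e,p)=e-\lambda p$, with $\Gamma>0$ and $\lambda\ge0$. In addition, $u''<0$, the functions $F$ and $g$ are $C^2$, and
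$$\partial_pF\le0,\qquad\partial_p\partial_{k^1}g\le0,\qquad\partial_p\partial_{k^i}g\ge0\quad(i\ge2).$$
At each interior point, at least one of the first two inequalities is strict.

Thus sector 1 is brown, and pollution harms it. An example is $F=1+g$ with $g=(1+\mathrm e^{-p})(1-\mathrm e^{-k^1})+1-\mathrm e^{-k^2}$. The numerical specification of [14] has these signs wherever $F>0$ and $\nabla_kF\ge0$, although it does not satisfy the global bounds above.

### 4.2 Best response and Markov environments

**Lemma 4.1.** *Every environment has a unique best response. It satisfies*
$$\theta(1+\ln a^i_t)+u'(c_t)=y^i_t,\tag{3}$$
$$y^i_t=\mathbb E\Big[\int_t^T\mathrm e^{-\rho(s-t)}\mathcal E^i_{t,s}u'(c_s)\partial_{k^i}F(k_s,p_s)\,ds+\mathrm e^{-\rho(T-t)}\mathcal E^i_{t,T}\partial_{k^i}g(k_T,p_T)\,\Big|\,\mathcal F_t\Big].\tag{4}$$
*There are constants, independent of $p$ and uniform for bounded $T$, such that $0\le y^i\le\bar y$, $0<a^i\le\bar a$, $c\ge\underline c>0$, $0\le e^i\le\bar e$ and*
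$$\mathbb E^1|k_t-k_s|+|e_t-e_s|\le C\sqrt{t-s}\quad\text{a.s. for }s\le t.\tag{5}$$
*For every admissible $a'$ with components at most $\bar a$,*
$$J[p](a)-J[p](a')\ge\frac{\theta}{2\bar a}\,\mathbb E\int_0^T\mathrm e^{-\rho t}|a_t-a'_t|^2dt.\tag{6}$$

*Proof. Step 1: A truncated problem.* Let $u_\varepsilon$ equal $u$ on $[\varepsilon,\infty)$ and its tangent at $\varepsilon$ on $(-\infty,\varepsilon]$. Replace $u$ by $u_\varepsilon$, drop the constraint $c\ge0$, and maximise over controls with values in $[0,R]^n$. The criterion is concave and continuous on a closed, bounded, convex subset of $L^2$, so it has a maximiser.

By (1) and Fubini's theorem, the gradient of its non-entropic part is $\mathrm e^{-\rho t}(y_t-u_\varepsilon'(c_t)\mathbf 1)$, where $y\ge0$ is given by (4) with $u_\varepsilon$. Hence
$$a^i_t=\min\Big\{R,\exp\Big(\frac{y^i_t-u'_\varepsilon(c_t)}\theta-1\Big)\Big\}.$$

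*Step 2: Removal of the truncation.* Either $c_t\ge\underline F/2$, or $a^i_t\ge\underline F/(2n)$ for some $i$. In both cases $u'_\varepsilon(c_t)\le C+\max_iy^i_t$, with $C$ independent of $\varepsilon$ and $R$. Grönwall's lemma in (4) gives $y^i\le\bar y$, again independently of $\varepsilon$ and $R$.

Choose $R>\bar a:=\mathrm e^{\bar y/\theta}$, and choose $\varepsilon$ with $u'(\varepsilon)>C+\bar y$. Then $c_t>\varepsilon$, and (3)–(4) hold. The tangent inequality for the concave criterion gives optimality in the original problem. Strict convexity of $x\ln x$ gives uniqueness. The bound $(x\ln x)''\ge1/\bar a$ on $(0,\bar a]$ gives (6).

*Step 3: Emissions.* Let $\bar k$ be given by (1) with $a^i\equiv\bar a$. It does not depend on $W^0$, and $k\le\bar k$. Moreover,
$$|k^i_t-k^i_s|\le|\mathcal E^i_{s,t}-1|\,\bar k^i_s+\bar a\int_s^t\mathcal E^i_{v,t}\,dv.$$
Applying $\mathbb E^1$ gives the bound on $e$ and (5). ∎

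By [14, Section 4.3], equation (3) defines a $C^1$ feedback $a=\mathsf a(k,p,y)$. Both $\mathsf a$ and $u'(c)\nabla_kF$ are Lipschitz functions of $(k,p,y)$ for $y\in[0,\bar y]^n$. With $\chi=-u''(c)$, differentiating (3) gives
$$d\mathsf a^i=\frac{\mathsf a^i}\theta\,dy^i+\frac{\chi\,\mathsf a^i}{\theta+\chi\,\mathbf 1\cdot\mathsf a}\Big(dF-\frac{\mathsf a\cdot dy}\theta\Big).$$
In a damage economy, define at $y=\nabla_kg(k,p)$
$$\mu_1(k,p)=\Gamma\,\partial_p\mathsf a^1,\qquad\mu_2(k,p)=\Gamma\,\nabla_y\mathsf a^1\cdot\partial_p\nabla_kg.$$
These are the income effect and the anticipation effect of pollution on brown investment. The differential shows that $\mathsf a^1$ increases with $F$ and $y^1$, and decreases with $y^i$ for $i\ge2$. Therefore
$$\mu_1\le0,\qquad\mu_2\le0,\qquad\mu_1+\mu_2<0.\tag{7}$$

Let $\mathcal B$ be the set of Borel maps $b:[0,T]\times(0,\infty)^d\to[0,\bar e]^d$, identified up to null sets.

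**Lemma 4.2.** *For $b\in\mathcal B$, equation (2) has a unique strong solution. It is positive and strong Markov, and it generates $\mathbb F^0$. The law of the process $x$ defined by $x^i=\gamma_i^{-1}\ln(\hat p^i/\eta^i)$ is equivalent to Wiener measure, and*
$$\lim_{R\to\infty}\ \sup_{b\in\mathcal B}\ \mathbb P\big(\sup_t|x_t|\ge R\big)=0.\tag{8}$$

*Proof.* In these coordinates, $dx_t=\beta^b(t,x_t)\,dt+dW^0_t$, where $\beta^{b,i}=\Phi^i/(\gamma_i\hat p^i)-\gamma_i/2$. This drift is locally bounded, uniformly in $b$. Equations with bounded Borel drift and additive Brownian noise have pathwise unique strong solutions [16], so ours has one up to explosion.

Linear growth bounds the moments of $\sup_t|\hat p_t|$, uniformly in $b$. The inequality $\Phi^i\ge-C\hat p^i$ gives $x^i_t\ge W^{0,i}_t-Ct$. These two bounds exclude explosion and prove (8). Well-posedness gives the strong Markov property, and $W^0$ is recovered from $x$ by subtracting the drift. By Girsanov's theorem and localisation, the law of $x$ has the positive density process
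$$Z^b_t=\exp\Big(\int_0^t\beta^b\cdot dx-\frac12\int_0^t|\beta^b|^2ds\Big).\qquad∎$$

**Remark 4.1.** In such an environment, the best response is a function of $(t,k_t,\hat p_t)$. Indeed, solve the problem on $[t,T]$ in the filtration generated by $(k_t,\hat p_t)$ and the later Brownian increments. The solution also satisfies (3)–(4) in $\mathbb F$, so it coincides with the original optimum. Hence $y_t$ is $\sigma(k_t,\hat p_t)$-measurable.

### 4.3 Existence of a regression equilibrium

**Theorem 4.1.** *For every $T>0$, there exists a regression equilibrium.*

*Proof.* We use the coordinate $x$ and write $\mathbb E^{\mathbb W}$ for expectation under Wiener measure $\mathbb W$. By Lemma 4.2, the best response associated with $b$ is a non-anticipative functional $a^b(x,\omega_1)$. Denote its emissions by $e^b(x)$. For $t>0$, let $m^b_t$ and $w^b_t$ be the Lebesgue densities of the measures
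$$\mathbb E^{\mathbb W}[Z^b_t;\,x_t\in\cdot\,]\qquad\text{and}\qquad\mathbb E^{\mathbb W}[Z^b_te^b_t;\,x_t\in\cdot\,].$$
We seek a fixed point of $\mathcal Tb=w^b/m^b$. We regard $\mathcal B$ as a closed, bounded, convex subset of $L^1$ with a Gaussian weight in $x$. Convergence in $\mathcal B$ is then local convergence in measure.

*Step 1: The densities.* Let $Z^{b,R}$ be the density built from the bounded drift $\beta^b1_{\{|x|<R\}}$. The densities $Z_T^b$ and $Z_T^{b,R}$ have mass one and agree on $\{\sup_t|x_t|<R\}$. By (8), their $L^1$ distance tends to zero as $R\to\infty$, uniformly in $b$. The following properties are standard for uniformly bounded drifts, and therefore pass to $Z^b$:

- (a) $\sup_b\mathbb E^{\mathbb W}|Z^b_t-Z^b_s|\to0$ as $|t-s|\to0$;
- (b) $\sup_b\mathbb W(Z^b_T<\varepsilon)\to0$ as $\varepsilon\to0$;
- (c) the map $b\mapsto Z^b_T$ is continuous into $L^1(\mathbb W)$.

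*Step 2: Continuity.* Let $G(a)(x)$ be the payoff integrated over $\Omega^1$ only. Since the laws of $x$ are equivalent, $a^{b'}$ is admissible in the environment associated with $b$, and conversely.

We have $|G(a^b)-G(a^{b'})|\le C$. Indeed, the controls are bounded, $u$ is Lipschitz on $[\underline c,\infty)$, and $F$ and $g$ are Lipschitz in $k$. By (6) and the optimality of $a^{b'}$,
$$\mathbb E^{\mathbb W}\Big[Z^b_T\,\mathbb E^1\!\int_0^T|a^b_t-a^{b'}_t|^2dt\Big]\le C\,\mathbb E^{\mathbb W}\big[(Z^b_T-Z^{b'}_T)(G(a^b)-G(a^{b'}))\big]\le C\,\mathbb E^{\mathbb W}|Z^b_T-Z^{b'}_T|.$$
Let $b'\to b$. By (c) and (1), $e_t^{b'}\to e_t^b$ in probability. Hence $(m^{b'},w^{b'})\to(m^b,w^b)$ in $L^1$. Since $m^b>0$ a.e., $\mathcal Tb'\to\mathcal Tb$.

*Step 3: Compactness.* Let $\mathsf g_h$ be the heat kernel. Under $\mathbb W$, the increment $x_t-x_s$ is independent of the past, so
$$\|w^b_t-w^b_s*\mathsf g_{t-s}\|_{L^1}\le\mathbb E^{\mathbb W}|Z^b_te^b_t-Z^b_se^b_s|.$$
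By (a) and (5), the right-hand side tends to zero as $s\uparrow t$, uniformly in $b$.

Take any sequence $(b_j)$. By (8), along a subsequence the measures $w^{b_j}_s$ converge weakly for every rational $s$. Their convolutions with $\mathsf g_{t-s}$ converge in $L^1$ by Scheffé's lemma. Thus $(w^{b_j}_t)$ is Cauchy in $L^1$ for every $t>0$. The same argument applies to $(m^{b_j}_t)$.

By (b), the limit of $m^{b_j}_t$ charges every set of positive Lebesgue measure, so it is positive a.e. Hence $\mathcal Tb_j$ converges along the subsequence. Schauder's theorem gives a fixed point. ∎

### 4.4 When is a regression equilibrium a Nash equilibrium?

**Theorem 4.2.**

1. *If a Nash equilibrium satisfies $e_t=b(t,p^*_t)$ a.s. for a.e. $t$, with $b$ Borel, then $e$ is deterministic.*
2. *If $\Phi(\cdot,p)$ is injective for every $p$, a regression equilibrium is a Nash equilibrium if and only if its emissions are deterministic.*
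3. *In a damage economy, whatever the horizon, no regression equilibrium is a Nash equilibrium.*

*Proof. Step 1: Assertions 1 and 2.* We may assume $b\in\mathcal B$, so Lemma 4.2 applies to $p^*$. Take times $0<s<t$ at which the identity holds. The pair $(p^*_s,p^*_t)$ has an a.e. positive density. Hence (5) gives
$$|b(t,q)-b(s,q')|\le C\sqrt{t-s}\quad\text{for a.e. }(q,q').$$
It follows that $|e_t-\mathbb Ee_t|\le2C\sqrt{t-s}$. Letting $s\uparrow t$ and using the continuity of $e$ proves assertion 1.

Under injectivity, a regression equilibrium is a Nash equilibrium exactly when its residual vanishes a.e. This gives assertion 2.

*Step 2: Assertion 3.* Suppose that $e$ is deterministic. Then so is $\Gamma\,\mathbb E^1a^1_t=\dot e_t+\delta_1e_t$ for a.e. $t$. Set
$$\alpha(k,p)=\mathsf a^1(k,p,\nabla_kg(k,p)).$$
This function is bounded and Lipschitz, and by (7) it is strictly decreasing in $p$. By (4), $a^1_t\to\alpha(k_T,\hat p_T)$ in $L^1$ as $t\uparrow T$. Thus $\mathbb E^1\alpha(k_T,\hat p_T)$ equals a constant $c_0$, and (5) gives
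$$|\mathbb E^1\alpha(k_s,\hat p_T)-c_0|\le C\sqrt{T-s}.$$
The function $q\mapsto\mathbb E^1\alpha(k_s,q)$ is continuous and $\mathcal F^0_s$-measurable. Conditionally on $\mathcal F^0_s$, the variable $\hat p_T$ has full support. Therefore
$$\mathbb E^1[\alpha(k_s,1)-\alpha(k_s,2)]\le2C\sqrt{T-s}.$$
Letting $s\uparrow T$ contradicts strict monotonicity. ∎

### 4.5 Comparison with the realised pollution

**Theorem 4.3.** *Let $\hat p$ be a regression equilibrium and $\tilde p$ its realised pollution.*

1. *If $\Phi$ is affine, then $\mathbb E[\tilde p_t\mid\hat p_t]=\hat p_t$. Consequently $\mathbb Ef(\hat p_t)\le\mathbb Ef(\tilde p_t)$ for every convex $f$, and*
$$\operatorname{Cov}(\tilde p_t)=\operatorname{Cov}(\hat p_t)+\mathbb E\big[(\tilde p_t-\hat p_t)(\tilde p_t-\hat p_t)^\top\big].\tag{9}$$
2. *If each $\Phi^i$ is $C^1$, convex in $(e,p)$ and non-decreasing in $p^j$ for $j\ne i$, then $\mathbb E[\tilde p_t\mid\hat p_t]\ge\hat p_t$. The comparison then holds for every convex non-decreasing $f$.*

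*Proof.* Let $\Phi_{e,t}$ and $\Phi_{p,t}$ be the Jacobians of $\Phi$ at $(b(t,\hat p_t),\hat p_t)$. The difference $D=\tilde p-\hat p$ satisfies
$$dD_t=(\Phi_{p,t}D_t+\Phi_{e,t}r_t+\zeta_t)\,dt+\gamma(D_t)\,dW^0_t,$$
where $\zeta=0$ in case 1 and $\zeta\ge0$ in case 2. Dividing $D^i_t$ by $\exp(\gamma_iW^{0,i}_t-\gamma_i^2t/2)$ turns this into a linear ordinary differential equation. Thus
$$D_t=\int_0^tU_{s,t}(\Phi_{e,s}r_s+\zeta_s)\,ds,\tag{10}$$
where $U_{s,t}$ is the fundamental matrix of the homogeneous stochastic equation. It has bounded moments. In case 2 its entries are non-negative, because the ordinary equation has non-negative off-diagonal coefficients.

Let $\mathcal G_s=\sigma(\hat p_s,\ W^0_v-W^0_s:v\ge s)$. By strong uniqueness in (2), the path $(\hat p_v)_{v\ge s}$ is $\mathcal G_s$-measurable. Hence so are $U_{s,t}$, $\Phi_{e,s}$ and $\hat p_t$. Independence of the increments gives
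$$\mathbb E[r_s\mid\mathcal G_s]=\mathbb E[r_s\mid\hat p_s]=0.$$
The residual term in (10) therefore vanishes after conditioning on $\hat p_t$. Jensen's inequality gives the comparisons, and orthogonality gives (9). ∎

In a damage economy, Theorem 4.2 shows that the last term of (9) cannot vanish for all $t$.

### 4.6 The variance deficit for short horizons

We now compare $\hat p$ with the Nash equilibrium itself, in which countries respond to the realised pollution. We need the following standard transport-entropy estimate.

**Lemma 4.3.** *Let $P$ be a centred Gaussian measure on $C([0,t];\mathbb R)$ and $\ell$ a continuous linear functional. Suppose that, under $P$ and given $x_t$, the variable $\ell$ has mean $\beta x_t$ and variance at most $V>0$. Then every $Q$ with finite relative entropy satisfies*
$$\mathbb E^Q\big|\mathbb E^Q[\ell\mid x_t]-\beta x_t\big|^2\le2V\,H(Q\mid P).$$

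*Proof.* For bounded $\varphi$, put $Y=\varphi(x_t)(\ell-\beta x_t)-V\varphi(x_t)^2/2$. Then $\mathbb E^P\mathrm e^Y\le1$, so $\mathbb E^QY\le H(Q\mid P)$. Apply this to truncations of $\varphi=(\mathbb E^Q[\ell\mid x_t]-\beta x_t)/V$. ∎

**Theorem 4.4.** *Fix a damage economy and set $\bar\mu_i=\mathbb E\mu_i(\kappa,\eta)$. For small $T$, the Nash equilibrium $p^*$ exists and is unique. As $T\to0$, uniformly over regression equilibria,*
$$\operatorname{Var}(p^*_T)-\operatorname{Var}(\hat p_T)=\frac{\gamma^2\eta^2}{120}\,(\bar\mu_1+\bar\mu_2)(\bar\mu_1+4\bar\mu_2)\,T^5+o(T^5).$$
*The coefficient of $T^5$ is strictly positive.*

*Proof.* Write $\varsigma=\gamma\eta$ and $\bar\mu=\bar\mu_1+\bar\mu_2$. Random remainders are measured in $\|\cdot\|_2$ unless stated otherwise.

*Step 1: Stability.* Consider two environments. From (1), (4) and the Lipschitz bounds on the feedback,
$$\|\Delta k\|_4\le CT\|\Delta a\|_4,\qquad\|\Delta a\|_4+\|\Delta y\|_4\le C\big(\|\Delta k\|_4+\|\Delta p\|_4+T\|\Delta y\|_4\big).$$
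For small $T$, it follows that
$$\|\Delta a\|_4+\|\Delta y\|_4\le C\|\Delta p\|_4,\qquad\|\Delta k\|_4+\|\Delta e\|_4\le CT\|\Delta p\|_4.$$
With $U_{s,t}=\exp(-(\lambda+\gamma^2/2)(t-s)+\gamma(W^0_t-W^0_s))$, we obtain
$$\Delta\Psi_t=\int_0^tU_{s,t}\Delta e_s\,ds,\qquad\|\Delta\Psi\|_4\le CT^2\|\Delta p\|_4.\tag{11}$$
The induced map on emission processes is likewise a contraction. This gives existence and uniqueness of $p^*$.

*Step 2: Linearisation.* Suppose that both environments are within $O(\sqrt T)$ of $\eta$ in $\|\cdot\|_4$. For both, $(k_t,p_t,y_t)$ converges in probability to $(\kappa,\eta,\nabla_kg(\kappa,\eta))$, uniformly in $t$.

The derivatives of $\mathsf a$ and $\nabla_kg$ are bounded and continuous. Their averages along the segment joining the two solutions therefore converge in $L^4$. Hölder's inequality in (4) yields
$$\Delta y_t=\partial_p\nabla_kg(\kappa,\eta)\,\mathbb E[\Delta p_T\mid\mathcal F^0_t]+o(\|\Delta p\|_4).$$
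Since $\Delta e_t=\Gamma\int_0^t\mathrm e^{-\delta_1(t-s)}\mathbb E^1\Delta a^1_s\,ds$, we get
$$\Delta e_t=\int_0^t\big(\bar\mu_1\Delta p_s+\bar\mu_2\mathbb E[\Delta p_T\mid\mathcal F^0_s]\big)ds+o(T\|\Delta p\|_4).\tag{12}$$

*Step 3: The residual.* We have $\hat p_t=\eta+\varsigma W^0_t+O(T)$. Compare $\hat p$ with the constant environment $\eta$, whose emissions $e^\eta$ are deterministic. Steps 1 and 2 give $\|e-e^\eta\|_4=O(T^{3/2})$ and
$$e_t=e^\eta_t+\bar\mu\varsigma\int_0^tW^0_s\,ds+o(T^{3/2}).$$
Since $\hat p_t\ge\eta U_{0,t}$, the drift of $x=\gamma^{-1}\ln(\hat p/\eta)$ is bounded in $L^2$. Thus $x=W^0+O(T)$, and the law of $x$ has entropy $O(T)$ relative to Wiener measure. Lemma 4.3 with $\ell=\int_0^tx_s\,ds$, $\beta=t/2$ and $V=t^3/12$ gives $\mathbb E[\ell\mid x_t]=tx_t/2+O(T^2)$. Hence
$$r_t=\bar\mu\varsigma\int_0^t\Big(\frac t2-v\Big)dW^0_v+o(T^{3/2}).$$
By (10), $\|D\|_4=O(T^{5/2})$ and
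$$D_t=\frac{\bar\mu\varsigma}4\int_0^t(t-v)(t-3v)\,dW^0_v+o(T^{5/2}).\tag{13}$$
In particular, $\mathbb ED_T^2=\bar\mu^2\varsigma^2T^5/120+o(T^5)$.

*Step 4: The Nash correction.* Since $p^*-\tilde p=\Psi(p^*)-\Psi(\hat p)$, estimate (11) gives $p^*-\hat p=D+O(T^{9/2})$ in $\|\cdot\|_4$. Applying (11) and (12) to this pair,
$$p^*_T-\tilde p_T=\int_0^T(T-s)\big(\bar\mu_1D_s+\bar\mu_2\mathbb E[D_T\mid\mathcal F^0_s]\big)ds+o(T^{9/2}).$$
Note that $\int_0^s(t-v)(t-3v)\,dv=s(t-s)^2$, which vanishes for $t=s$. Using (13) and $\tilde p_T=\eta+\varsigma W^0_T+O(T)$, we find
$$2\operatorname{Cov}(p^*_T-\tilde p_T,\tilde p_T)=\frac{\bar\mu\bar\mu_2\varsigma^2}2\int_0^Ts(T-s)^3ds+o(T^5)=\frac{\bar\mu\bar\mu_2\varsigma^2}{40}T^5+o(T^5).$$
Also $\operatorname{Var}(p^*_T-\tilde p_T)=O(T^9)$. Adding (9) gives the coefficient $\varsigma^2\bar\mu(\bar\mu+3\bar\mu_2)/120$, which is positive by (7). ∎

## 5 Two families of economies with a large error

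The deficit in Theorem 4.4 is small because the horizon is short. We now show that uniqueness of the Nash equilibrium does not keep the error small. Throughout this section,
$$n=d=1,\qquad\delta=\theta=\kappa=\eta=1,\qquad\phi(k)=k,\qquad\Phi(e,p)=\lambda(e-p),$$
and the idiosyncratic volatility $\sigma\ge0$ is arbitrary.

### 5.1 Economies with a prescribed investment rule

Let $A:\mathbb R_+\to[1/2,\infty)$ be smooth, with $A'$ compactly supported in $(0,\infty)$. Set $f=2+\ln A$ and $\psi(k)=K(1-\mathrm e^{-k/K})$, and define
$$u(c)=N\ln c,\qquad F(k,p)=N+(\rho+1)f(p)\psi(k),\qquad g(k,p)=f(p)\psi(k).$$
These data satisfy the assumptions of Section 4.1.

**Proposition 5.1.** *Given $A$, $\sigma$ and $\lambda,\gamma,\varepsilon>0$, one can choose $\rho,K,N$ so that the following holds for every $T$. The Nash equilibrium exists and is unique. In that equilibrium, and in every regression equilibrium,*
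$$|\dot e_t+e_t-A(p_t)|\le\varepsilon\quad\text{a.e.}\tag{14}$$

*Proof.* Here $C$ and $C_1$ depend only on $(A,\sigma,\lambda,\gamma)$. Take $\rho\ge1+2\sigma^2+2\gamma^2$, and set $\bar a=\exp(2\max f)$.

*Step 1: Bounds independent of $T$.* Let $N>2\bar a$, and truncate $u$ at $N/2$ in the proof of Lemma 4.1. The truncated derivative is at most 2, so (4) gives $y\le2\max f$ and $a\le\bar a$. Hence $c>N/2$, and the truncation is inactive. Moreover $e\le\bar a$. For any investment in $(0,\bar a]$,
$$|u'(c)-1|+|u''(c)|\le C_{\rho,K}/N.$$

*Step 2: The investment rule.* Both kinds of equilibrium satisfy
$$dp_t=\lambda(\hat e_t-p_t)\,dt+\gamma p_t\,dW^0_t,\tag{15}$$
for an $\mathbb F^0$-progressive process $\hat e$ with values in $[0,\bar a]$. Let $\nu$ be the law of $\min(\tau,T-t)$, where $\tau$ is exponential with rate $\rho+1$. Up to an error $C_{\rho,K}/N$, formula (4) reads
$$y_t=\int\mathbb E\big[\mathrm e^h\mathcal E_{t,t+h}\,f(p_{t+h})\psi'(k_{t+h})\mid\mathcal F_t\big]\,\nu(dh).$$
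The factor $\mathrm e^h\mathcal E_{t,t+h}$ has mean one and is independent of $\mathcal F_t\vee\mathcal F^0_T$. Itô's formula and (1) give
$$\mathbb E\big[|f(p_{t+h})-f(p_t)|\mid\mathcal F_t\big]\le C\sqrt h,\qquad\mathbb E\big[\mathrm e^h\mathcal E_{t,t+h}k_{t+h}\mid\mathcal F_t\big]\le\mathrm e^{\sigma^2h}(k_t+\bar a).$$
We also have $0\le1-\psi'(k)\le k/K$. Since $a_t=\exp(y_t-u'(c_t)-1)$ and $A=\mathrm e^{f-2}$,
$$|a_t-A(p_t)|\le\frac C{\sqrt\rho}+\frac{C(1+k_t)}K+\frac{C_{\rho,K}}N.$$
Apply $\mathbb E^1$ and use $\dot e=\mathbb E^1a-e$. Taking $\rho$, then $K$, then $N$ large gives (14).

*Step 3: Existence and uniqueness.* Let $L=-u(F-a)+a\ln a$. For $N$ large, $|L_{ap}|\le1$ and $|L_{kp}|\le C_1\rho$ on $\{0<a\le\bar a\}$, and $|g_{kp}|\le C_1$. Convexity of $L$ in $(a,k)$ and concavity of $g$ in $k$ give
$$\Delta L_a\Delta a+\Delta L_k\Delta k\ge\frac{|\Delta a|^2}{\bar a}-|\Delta p|\big(|\Delta a|+C_1\rho|\Delta k|\big),\qquad\Delta g_k\Delta k\le C_1|\Delta p||\Delta k|.\tag{16}$$
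Put
$$[X]^2=\mathbb E\int_0^T\mathrm e^{-\rho t}X_t^2\,dt,\qquad[X]_+^2=[X]^2+\rho^{-1}\mathrm e^{-\rho T}\mathbb EX_T^2.$$
For two inputs $\hat e$ in (15), Itô's formula yields $[\Delta p]_+\le4\lambda[\Delta\hat e]/\rho$ and $[\Delta k]_+\le4[\Delta a]/\rho$. The two optimality conditions give
$$\mathbb E\int_0^T\mathrm e^{-\rho t}(\Delta L_a\Delta a+\Delta L_k\Delta k)\,dt=\mathrm e^{-\rho T}\,\mathbb E[\Delta g_k\Delta k_T].$$
With (16), this implies $[\Delta a]\le\bar a(1+4C_1)[\Delta p]_+$. Hence $[\Delta e]\le C\rho^{-2}[\Delta\hat e]$, and $\hat e\mapsto e$ is a contraction for large $\rho$. ∎

**Remark 5.1.** For large $\rho$, these economies satisfy the monotonicity conditions of [14, Section 4.7], restricted as allowed there to the range of optimal controls. Take both matrices in those conditions equal to $2C_1$. The terminal condition follows from (16). In the running condition, (16) and the discount terms leave
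$$|\Delta a|^2/\bar a+\tfrac12C_1\rho\big(|\Delta k|^2+|\Delta p|^2\big).$$
Each remaining term is quadratic, contains $\Delta k$ or $\Delta p$, and has a coefficient independent of $\rho$. These terms are absorbed for large $\rho$.

### 5.2 Damaging pollution: the spread is understated

Fix $T>0$ and $\omega>0$. Choose a non-increasing $A$ as above with $A(p)=1-\omega^2(p-1)$ near $p=1$. Production and the return on capital are then non-increasing in pollution. For each $\gamma\in(0,1]$, take an economy from Proposition 5.1 with $\lambda=1$ and $\varepsilon=\gamma^2$.

**Theorem 5.1.** *In this family, for any choice of regression equilibria and each $t\in(0,T]$, as $\gamma\to0$,*
$$\frac{p^*_t-1}\gamma\Rightarrow\mathcal N(0,v^*_t),\qquad\frac{\hat p_t-1}\gamma\Rightarrow\mathcal N(0,v_t),$$
*where*
$$v^*_t=\int_0^t\mathrm e^{-2s}\cos^2(\omega s)\,ds,\qquad0<v_t\le\frac{1+\pi}\omega.$$

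As $\omega\to\infty$, $v^*_t\to(1-\mathrm e^{-2t})/4$. The computed band between the 5% and 95% quantiles can therefore be narrower than the Nash band by any factor.

*Proof. Step 1: Reduction to a linear equation.* In either equilibrium, put $\xi=(p-1)/\gamma$ and $z=(e-1)/\gamma$. For a process $Y$, let $Y^\circ_t=Y_t$ in the Nash case and $Y^\circ_t=\mathbb E[Y_t\mid p_t]$ in the regression case. Then
$$d\xi=(z^\circ-\xi)\,dt+(1+\gamma\xi)\,dW^0,$$
and (14) gives
$$|\dot z+z|\le C(1+|\xi|),\qquad|\dot z+z+\omega^2\xi|\le C\gamma(1+\xi^2).$$
Conditional expectation contracts every $L^q$, so Grönwall's lemma bounds all moments of $\xi$ and $z$, uniformly in $\gamma$. The same holds for $1/p$, because $p_t\ge\exp(-3t/2+\gamma W^0_t)$.

Set $x=\gamma^{-1}\ln p$. Using $|x-\xi|\le\gamma\xi^2/p$ and Itô's formula, we obtain
$$dx_t=(\ell^\circ_t-x_t+\zeta_t)\,dt+dW^0_t,\qquad\ell_t=-\omega^2\int_0^t\mathrm e^{-(t-s)}x_s\,ds,\qquad\|\zeta\|_2\le C\gamma.\tag{17}$$
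In the Nash case, this linear system gives $x_t=\int_0^t\mathrm e^{-(t-s)}\cos(\omega(t-s))\,dW^0_s+O(\gamma)$. This proves the first limit.

*Step 2: A Gaussian regression solution.* For continuous $\vartheta\ge0$, let $P$ be the law of $dx=-(1+\vartheta_t)x\,dt+dW^0$ with $x_0=0$. Its variance is $v_t=\int_0^t\exp(-2\int_s^t(1+\vartheta))\,ds$. The identity $\mathbb E^P[\ell_t\mid x_t]=-\vartheta_tx_t$ is equivalent to
$$\vartheta_t=\omega^2\int_0^t\frac{v_s}{v_t}\exp\Big(-\int_s^t(2+\vartheta)\Big)ds.$$
Consider $0\le\vartheta\le1$ on $[0,t_0]$. The integrand is at most $\mathrm e^{4t_0}$, and its logarithm is $5t_0$-Lipschitz in $\vartheta$. For small $t_0$, the contraction principle gives a solution. It continues according to
$$\dot v=1-2(1+\vartheta)v,\qquad\dot\vartheta=\omega^2+\vartheta^2-\vartheta/v,$$
and $\vartheta$ stays non-negative.

We have $v_t\le t$ and $\vartheta_t\sqrt{v_t}\le\|\ell_t\|_{L^2(P)}\le\omega^2\sqrt T$. Hence $\dot v\ge1-2v-2\omega^2\sqrt{Tv}$. So $v$ stays away from zero after $t_0$, $\vartheta$ stays bounded, and the solution extends to $[0,T]$.

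On any interval where $v\ge1/\omega$, we have $\dot\vartheta\ge(\omega^2+\vartheta^2)/2$. There $\arctan(\vartheta/\omega)$ increases at rate at least $\omega/2$, so the interval has length at most $\pi/\omega$. Since $\dot v\le1$, we conclude that $v\le(1+\pi)/\omega$.

*Step 3: Convergence.* Let $Q$ be the law of $x$ in a regression equilibrium, and let $H_t$ be its entropy relative to $P$ on $[0,t]$. Girsanov's theorem, (17) and Lemma 4.3 give
$$H_t\le\frac12\int_0^t\mathbb E\big|\mathbb E[\ell_s\mid x_s]+\vartheta_sx_s+\zeta_s\big|^2ds\le C\int_0^tH_s\,ds+C\gamma^2.$$
The first inequality shows that $H_T$ is finite. Thus $H_T\le C\gamma^2$, and Pinsker's inequality gives the second limit. ∎

### 5.3 Reinforcing pollution: tipping is missed

We now let pollution raise the return on emitting capital, as when warming increases the demand for cooling.

**Theorem 5.2.** *For every $M>0$ and $\epsilon\in(0,1)$, there are a time $T_0$ and an economy as in Proposition 5.1, both independent of the horizon, with the following properties for every $T\ge T_0$.*

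1. *Every regression equilibrium satisfies $\mathbb E\hat p_t^2\le20$ for all $t\le T$.*
2. *The unique Nash equilibrium satisfies $\mathbb P(p^*_t\ge M)\ge1-\epsilon$ for all $t\in[T_0,T]$.*

*Proof.* We choose a large $m\ge80$ with $2m^2\ge M$, and then a large integer $\lambda\ge300m^2$. Let $A$ be non-decreasing, equal to $1$ on $[0,m^2]$ and to $m^3$ on $[2m^2,\infty)$. Apply Proposition 5.1 with $\gamma=\sqrt\lambda$ and $\varepsilon=1/4$. With $\Lambda=m^3+1$, inequality (14) gives
$$\tfrac12\le e\le\Lambda,\qquad|\dot e|\le\Lambda,\qquad\dot e\ge-e.$$

*Step 1: The regression has bounded variance.* We claim that $\operatorname{Var}b(t,\hat p_t)\le1$ for all $t$, once $\lambda$ exceeds a threshold depending only on $m$. Let $h=1/(2\Lambda^2)$. For $t\le h$ the claim holds because $|e_t-1|\le\Lambda h$.

For $t>h$, set $s=t-h$ and take an independent copy $(\hat p',e')$ of the equilibrium. Let $\tau$ be the first meeting time of $\hat p$ and $\hat p'$ after $s$. Then
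$$\begin{aligned}\operatorname{Var}b(t,\hat p_t)&=\operatorname{Cov}(e_t,b(t,\hat p_t))\\&\le\Lambda^2h+\tfrac12\mathbb E\big[(e_s-e'_s)(b(t,\hat p_t)-b(t,\hat p'_t))\big]\le\tfrac12+\tfrac12\Lambda^2\,\mathbb P(\tau>t).\end{aligned}$$
In the last step, the event $\{\tau\le t\}$ contributes zero by the strong Markov property.

Variation of constants gives $S_{\lambda t}/2\le\hat p_t\le\Lambda S_{\lambda t}$, where
$$dS_v=(1-S_v)\,dv+S_v\,dB_v,\qquad S_0=1,\qquad B_v=\sqrt\lambda\,W^0_{v/\lambda}.$$
Therefore $\tau\le t$ if the ratio $S/S'$ visits both $(2\Lambda,\infty)$ and $(0,1/(2\Lambda))$ during $[\lambda s,\lambda t]$.

The diffusion $S$ is positive recurrent, with invariant density proportional to $q^{-4}\mathrm e^{-2/q}$. Its law converges in total variation from every starting point, and so does that of $(S,S')$. The pair therefore visits both regions almost surely from every starting point.

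The probability of failing to do so within time $L$ decreases to zero as $L\to\infty$. It is upper semicontinuous in the starting point, because the regions are open and the flow is continuous. By Dini's theorem, the convergence is uniform on compact sets. Since the laws of $(S_v,S'_v)$, $v\ge0$, are tight in $(0,\infty)^2$, we get $\sup_t\mathbb P(\tau>t)\to0$ as $\lambda\to\infty$. This proves the claim.

*Step 2: Regression equilibria stay low.* As long as $\mathbb Ee_t\le2$, Step 1 gives $\mathbb Eb(t,\hat p_t)^2\le5$. Hence
$$\frac d{dt}\mathbb E\hat p_t^2=\lambda\,\mathbb E\big[2b(t,\hat p_t)\hat p_t-\hat p_t^2\big]\le\lambda\big(10-\tfrac12\mathbb E\hat p_t^2\big),$$
so $\mathbb E\hat p_t^2\le20$. Chebyshev's inequality gives $\mathbb EA(\hat p_t)\le1+20/m\le5/4$. By (14), $\mathbb Ee_t\le3/2$. Thus $\mathbb Ee_t$ never reaches 2, which proves assertion 1.

*Step 3: The Nash equilibrium can tip.* Call a unit interval $I=[j,j+1]$ *high* if $p^*\ge2m^2$ on $I$ outside a set of measure at most $1/10$. Let now $B_v=\sqrt\lambda(W^0_{j+v/\lambda}-W^0_j)$, which is independent of $\mathcal F^0_j$. For $v\le\lambda$,
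$$p^*_{j+v/\lambda}\ge R_v\min_Ie,\qquad R_v=\int_0^v\mathrm e^{-\frac32(v-s)+B_v-B_s}\,ds.\tag{18}$$
On the event $\{\sup_{v\le\lambda}|B_v-2v|\le1\}$, we have $R_v\ge\mathrm e^{-2}v\ge4m^2$ for $v\ge\lambda/10$. Thus $I$ is high on this event.

By the Cameron–Martin formula and symmetry, the event has probability at least $\mathrm e^{-2\lambda}\,\mathbb P(\sup_{v\le\lambda}|B_v|\le1)$. The martingale $\mathrm e^{\pi^2v/8}\cos(\pi B_v/2)$ bounds the last factor below by $\mathrm e^{-\pi^2\lambda/8}$. Hence
$$\mathbb P(I\text{ is high}\mid\mathcal F^0_j)\ge\mathrm e^{-4\lambda}.$$

*Step 4: Recovery is much less likely.* Suppose that $[j-1,j]$ is high. By (14),
$$e_j\ge m^3\big(1-\mathrm e^{-1}-\tfrac1{10}\big)-\tfrac14\ge m^3/2,$$
so $e\ge m^3/6$ on $I$.

Let $O_i$ be the oscillation of $B$ on $[i,i+1]$. Call $i$ *bad* if $O_i>\frac12\ln(m/12)-\frac34$. These events are independent. Their common probability $\varpi$ depends only on $m$ and tends to zero as $m\to\infty$. We choose $m$ so that $\varpi\le\min(\mathrm e^{-240},\epsilon/6)$.

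If neither $i$ nor $i+1$ is bad, then $R_v\ge12/m$ on $[i+1,i+2]$. By (18), $p^*\ge2m^2$ at the corresponding times. So $I$ can fail to be high only if at least $\lambda/40$ of the indices $0,\dots,\lambda-1$ are bad. This has probability at most $2^\lambda\varpi^{\lambda/40}\le\mathrm e^{-5\lambda}$.

*Step 5: Conclusion.* Let $t\ge J+2$, with $J$ an integer, and consider $J+1$ consecutive unit intervals ending at $t-1$. Let $q_i$ be the probability that the $i$-th one is not high. Steps 3 and 4 give
$$q_{i+1}\le(1-\mathrm e^{-4\lambda})q_i+\mathrm e^{-5\lambda}.$$
If the last one is high, Step 4 on $[t-1,t]$ gives $p^*_t\ge2m^2$, unless one of the last two indices is bad. Therefore
$$\mathbb P(p^*_t<M)\le(1-\mathrm e^{-4\lambda})^J+\mathrm e^{-\lambda}+2\varpi.$$
Choose $\lambda$, and then $J$, so that each of the first two terms is at most $\epsilon/3$. Assertion 2 holds with $T_0=J+2$. ∎

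**Remark 5.2.** In the Nash equilibrium, a rare run of high pollution builds up capital, which then keeps pollution high. In a regression equilibrium, the drift averages the emissions of that history with those of all histories having the same current pollution, and the added capital has almost no lasting effect. The time $T_0$ obtained above is very large, and the example is not a calibration.
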